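# A CRITICAL DIMENSION FOR CONSTRAINED CANONICAL CORRELATION AND VARIABLE FILTERING

Claude

*Autonomous unpublished manuscript*

The constrained canonical correlation ($C^3$) method of Zhou and He [*Ann. Statist.* **36** (2008) 1649–1668] shrinks each direction until its correlation falls to a lower confidence limit, and then filters the variables by a BIC-type criterion. In this paper, we ask how the outcome depends on the number of irrelevant variables. We consider a fixed set of variables accompanied by conditionally Gaussian irrelevant ones, under regularity conditions on the design. The method changes its behavior at the dimension $p^*=2\gamma_1z\sqrt n$, where $\gamma_1$ is the first canonical correlation and $z$ is the normal quantile in the confidence limit. Below $p^*$, for a generic first direction and a fine search over the tuning parameter, the estimation loss is asymptotically proportional to $p^*-p$, so irrelevant variables improve the estimate. When $p$ exceeds $p^*$ by a fixed factor and $p=o(\sqrt{n\log n})$, the constrained directions are dense, yet filtering recovers their true supports without an irrepresentable condition. Examples show that both ends of this range are sharp. In one three-variable linear model, the finely tuned method selects a wrong variable with probability tending to one, and becomes consistent when $2z\sqrt n$ columns of pure noise are appended to the data.

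**1. Introduction.** Sparse dimension reduction describes the dependence of a response $y$ on $x\in\mathbb R^p$ through a few linear combinations $x^T\beta_1,\ldots,x^T\beta_K$, each involving only some of the variables. Irrelevant variables are ordinarily regarded as a burden. One expects a method that finds the right variables among many candidates to find them among fewer candidates as well.

Sliced inverse regression is proposed in [9] for estimating the directions, and its spline counterpart, CANCOR, in [7]. The $C^3$ method of [15] adds an $L_1$-norm constraint to CANCOR, followed by variable filtering and re-estimation. Its distinctive feature is the tuning rule, which tightens the constraint for as long as the correlation stays above a lower confidence limit. For fixed $p$, it is shown in [15] that the constrained directions are consistent and that no relevant variable is lost. The method is described in [3] as having the oracle property, although the removal of irrelevant variables is not proved in [15]. Later methods have the oracle property for fixed $p$ [3] or are consistent in much higher dimensions [10, 12]. Their theory uses penalties or thresholds of prescribed orders, and does not cover tuning by a confidence limit.

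In this paper, we determine what irrelevant variables do to this rule. The confidence limit gives up an amount of correlation of order $n^{-1/2}$, but it is computed from a sample correlation that is inflated by an amount of order $p/n$. The two amounts cancel at

$$p^*=2\gamma_1z\sqrt n. \tag{1}$$

Below $p^*$, what remains of the allowance is spent on biasing the direction. Above $p^*$, the limit exceeds the correlation attainable with the relevant variables, and little shrinkage is possible. As a result, selection consistency is not monotone in $p$. Under the conditions of Corollary 1, it holds for all designs in our class exactly when $\lim p/p^*>1$ and $p=o(\sqrt{n\log n})$.

Several ingredients have precedents in linear regression. Local expansions of the LASSO are given in [8, 16], the irrepresentable condition in [14, 16], and its removal by thresholding in [11]. The difficulty of BIC with more than about $\sqrt n$ candidates is discussed in [2]. The two closest works are [1] and [6]. In [1], $L_1$ minimization under a residual constraint is shown to be unstable and suboptimal in a Gaussian sequence model. In [6], noise columns are appended so that basis pursuit can fit the response exactly before thresholding, with $n$ such columns recommended. To our knowledge, the threshold (1), the decreasing loss below it and the resulting range of consistency are new.

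Section 2 gives the behavior of the constrained directions on both sides of $p^*$. Variable filtering is studied in Section 3, examples are given in Section 4, and Section 5 concludes. The proofs are in the Appendix.

## 2. The constrained directions.

2.1. *The $C^3$ method revisited.* We observe $n$ independent copies of $(x,y)$. Let $X$ be the $n\times p$ data matrix, with columns centered and scaled to unit length, and let $\hat\Sigma=X^TX$. Let $\mathcal V\subset\mathbb R^n$ be the span of the centered spline basis functions $\pi(y)$ evaluated at the responses. The sample canonical correlations between $\mathcal V$ and $X$ are $\hat\gamma_1\ge\hat\gamma_2\ge\cdots$, and the CANCOR directions are $\hat\beta_i$. For $i=1,\ldots,K$, where $K$ is given, the pair $(\hat a_i^c,\hat\beta_i^c)$ is obtained from the following problem.

PROBLEM $i$. Maximize $a^TXb$ over $a\in\mathcal V$ and $b\in\mathbb R^p$, subject to

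$$\|a\|=\|Xb\|=1,\qquad \|b\|_1\le t,\qquad a^T\hat a_l^c=b^T\hat\Sigma\hat\beta_l^c=0\quad(l<i).$$

For a fixed normal quantile $z>0$, the lower confidence limit is

$$\ell_i=\tanh\big(\operatorname{artanh}\hat\gamma_i-z/\sqrt{n-3}\big).$$

The search in [15] lowers $t$ from $\|\hat\beta_i\|_1$ in steps of size $\Delta t$, and keeps the last value at which the maximum is at least $\ell_i$.

We call an output *admissible* if each pair is a local maximizer of Problem $i$ for some $t$ and has correlation at least $\ell_i$. This places no restriction on $\Delta t$. Let $\hat t$ be the smallest $t$ for which the global maximum in Problem 1 is at least $\ell_1$. With global maximization, the search for the first direction stops in $[\hat t,\hat t+\Delta t)$.

2.2. *Conditions.* Split the indices into a fixed set $A$ and a set $J$, possibly empty, whose size may grow with $n$. The set $A$ contains all relevant variables and may contain irrelevant ones.

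$B_1$: The law of $(x_A,y)$ does not depend on $n$, and $x_J=B^Tx_A+w$, where $w\sim N(0,\Omega)$ is independent of $(x_A,y)$. The matrix $\Sigma=\operatorname{Cov}(x)$ has unit diagonal, and its eigenvalues are bounded away from $0$ and $\infty$.

$B_2$: The space $\mathcal V$ depends only on the responses and has dimension $O(\sqrt n)$. The sample covariance of $x_A$ is $\Sigma_{AA}+O_p(n^{-1/2})$, and that of its fitted values in the regression on $\pi(y)$ is $M_A+O_p(n^{-1/2})$ for a fixed matrix $M_A$. The ordered eigenvalues $\gamma_i^2$ of $\Sigma_{AA}^{-1}M_A$ satisfy $1>\gamma_1>\cdots>\gamma_K>\gamma_{K+1}\ge0$, where $\gamma_{|A|+1}=0$.

$B_3$: The rows of $\Sigma^{-1}$ indexed by $A$ have bounded $L_1$-norms.

For a fixed basis, the rates in $B_2$ follow from finite fourth moments. For a growing number of knots, see [7]. When $p$ is fixed we may take $J$ empty, and then no normality is assumed.

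Put $M=(I,B)^TM_A(I,B)$. The canonical directions $\beta_i$, $i\le K$, satisfy $M\beta_i=\gamma_i^2\Sigma\beta_i$ and $\beta_i^T\Sigma\beta_i=1$. Their supports $S_i$ lie in $A$. Signs of estimates are always matched to those of the $\beta_i$. Two further conditions are used in some of the results.

$B_4$: The vector $\sigma=\operatorname{sign}(\beta_{1,S_1})$ is not proportional to $(\Sigma\beta_1)_{S_1}$.

$B_5$: For each $i\le K$, the vectors $(\Sigma\beta_l)_{S_i}$, $l<i$, are linearly independent.

Condition $B_4$ requires $|S_1|\ge2$, and then excludes only finitely many directions with a given support. Condition $B_5$ keeps the projection used in filtering nondegenerate. It is void for $K=1$, and holds whenever $S_1\subseteq\cdots\subseteq S_K$.

2.3. *Below the critical dimension.* Let $H=\gamma_1^2\Sigma-M$ and

$$\operatorname{Loss}(b)=b^THb/(1-\gamma_1^2).$$

When $b^T\Sigma b=1$, the numerator is the squared population correlation lost by using $b$ in place of $\beta_1$. For $p=o(n)$, Lemma 1 in the Appendix shows that CANCOR has $n\operatorname{Loss}(\hat\beta_1)=p+o_p(p+\sqrt n)$.

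Let $u$ minimize

$$g(u)=\sigma^Tu_{S_1}+\|u_{S_1^c}\|_1\quad\text{subject to}\quad\beta_1^T\Sigma u=0,\quad u^THu\le1. \tag{2}$$

Under $B_4$ the minimizer is unique and $u^THu=1$.

THEOREM 1. *Assume $B_1$, $B_2$, $B_4$ and $(p^*-p)/n^{1/4}\to\infty$. Put $\varepsilon_n^2=(1-\gamma_1^2)(p^*-p)/n$. If Problem 1 is solved globally and $\Delta t=o(\varepsilon_n)$, then*

$$\|\hat\beta_1^c-\beta_1-\varepsilon_nu\|=o_p(\varepsilon_n),\qquad n\operatorname{Loss}(\hat\beta_1^c)=(p^*-p)\{1+o_p(1)\}.$$

For fixed $p$, the constrained estimate thus converges at the exact rate $n^{-1/4}$. To first order, each added irrelevant variable lowers its loss by the same amount as it raises the loss of CANCOR. The two losses cross at $p^*/2$.

Some condition on $\Delta t$ is needed. If $\Delta t$ is fixed and $p=o(\sqrt n)$, then Theorem 1 and Lemma 1 give $\|\hat\beta_1\|_1-\hat t=o_p(1)$. The search then takes no step and returns CANCOR, with probability tending to 1. Our results below $p^*$ concern the tuning rule that the search is meant to approximate. For comparison, $n^{-1/4}$ exceeds the default step $0.05$ of [15] for all $n<160{,}000$.

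2.4. *Above the critical dimension.* Beyond $p^*$, the constraint no longer produces a sparse direction.

THEOREM 2. *Assume $B_1$–$B_3$, $p=o(n)$ and $\liminf p/p^*>1$.*

(i) *There is $c>0$ such that, for any admissible output and any $i\le K$, the vector $\hat\beta_i^c$ has at least $cp$ nonzero coefficients with probability tending to 1. Moreover, $\|\hat\beta_{i,A}^c-\beta_{i,A}\|=O_p(p/n)$.*

(ii) *Suppose also that $B=0$, $\Omega=I$, $p/p^*\to\kappa\in(1,\infty)$, and that Problem 1 is solved globally at $t=\hat t$. Let $Z\sim N(0,1)$, and let $\tau>0$ solve $E\min(Z^2,\tau^2)=1/\kappa$. Then, in probability, the proportion of nonzero coefficients in $\hat\beta_1^c$ tends to $P(|Z|>\tau)$, and $(n/p)\operatorname{Loss}(\hat\beta_1^c)\to E(|Z|-\tau)_+^2$.*

When $p/p^*\to\kappa\in(1,\infty)$, part (i) shows that the coefficients of the relevant variables are root-$n$ consistent. The bias of Theorem 1 has disappeared.

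**3. Variable filtering and the oracle property.** The filter of [15] keeps the set $T_d$ of the $d$ largest coefficients of $\hat\beta_i^c$ in absolute value and sets the others to zero. The result is projected onto the vectors $b$ that vanish wherever it does and satisfy $b^T\hat\Sigma\hat\beta_l^c=0$ for $l<i$. We take this projection to be Euclidean; it has no effect for $i=1$. Let $r_d$ be the correlation between $\hat a_i^c$ and $Xb$ for the projected vector $b$, with $r_d=0$ if $b=0$. The selected set $\hat S_i$ is the $T_d$ that minimizes

$$BIC(d)=n\log(1-r_d^2)+d\log n.$$

THEOREM 3. *Assume $B_1$–$B_3$ and $B_5$. If*

$$\liminf p/p^*>1\qquad\text{and}\qquad p=o(\sqrt{n\log n}), \tag{3}$$

*then any admissible output satisfies $P(\hat S_i=S_i\text{ for all }i\le K)\to1$. Hence, with probability tending to 1, the re-estimated directions equal those computed with the true supports known.*

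No irrepresentable condition is required, the irrelevant variables may be correlated, and local maximizers suffice.

Below $p^*$, the outcome depends on the design. We describe it for the first direction when $B=0$, which includes the case of empty $J$. The vector $u$ in (2) is then supported in $A$ and does not depend on $n$.

Let $u^\circ$ minimize $\frac12v^THv+\sigma^Tv_{S_1}$ over the vectors $v$ supported on $S_1$ with $\beta_1^T\Sigma v=0$, and put

$$\zeta^\circ=\|\beta_1\|_1\Sigma\beta_1-Hu^\circ.$$

The Lagrange condition, multiplied by $\beta_1$ to identify the multiplier, gives $\zeta^\circ_{S_1}=\sigma$. If $M$ has rank one, then $\zeta^\circ=\Sigma_{\cdot S_1}\Sigma_{S_1S_1}^{-1}\sigma$, the vector in the irrepresentable condition of [14].

Suppose that $u$ has $k$ nonzero entries outside $S_1$. For $0\le j\le k$, let $u^{(j)}$ retain the entries of $u$ in $S_1$ and the $j$ largest in absolute value outside $S_1$. Define

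$$Q_j=u^{(j)T}Hu^{(j)}+(u-u^{(j)})^T(M-\gamma_1^2\Sigma\beta_1\beta_1^T\Sigma)(u-u^{(j)}).$$

THEOREM 4. *Assume the conditions of Theorem 1 and $B=0$.*

(i) *If $|\zeta_j^\circ|<1$ for all $j\in A\setminus S_1$, then $\hat\beta_1^c$ has support $S_1$ and $\hat S_1=S_1$, with probability tending to 1.*

(ii) *Suppose that $k\ge1$ and that the $k$ entries have distinct absolute values. If $Q_0<\min_{j\ge1}Q_j$, then $P(\hat S_1=S_1)\to1$. If $Q_0>\min_{j\ge1}Q_j$, then $P(\hat S_1\supsetneq S_1)\to1$.*

The failure in part (ii) arises because the filter does not refit. An irrelevant variable can compensate for the bias in the relevant coefficients, and its removal then raises the first term of $BIC(d)$ by much more than $\log n$.

The upper end of (3) is reached with independent noise variables.

THEOREM 5. *Assume $B_1$ and $B_2$ with $A=S_1$, $B=0$ and $\Omega=I$. Suppose that $\liminf p/p^*>1$, $p\le n^{3/5}$ and $p/\sqrt{n\log n}\to\lambda\in[0,\infty]$. Then any admissible output satisfies*

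$$P(\hat S_1=S_1)\to\exp\big(-\lambda\sqrt{2/\pi}\big).$$

Together with the example of Section 4.1, these theorems give the following characterization.

COROLLARY 1. *Let $K=1$ and fix $\gamma_1\in(0,1)$. Suppose that $3\le p\le n^{3/5}$ and $p/p^*\to\kappa\in[0,\infty]$ with $\kappa\ne1$. Let Problem 1 be solved globally, with $\Delta t=o(n^{-1/4})$. Then $P(\hat S_1=S_1)\to1$ for every model satisfying $B_1$–$B_3$ with this $\gamma_1$ if and only if (3) holds.*

Sufficiency is Theorem 3. For $\kappa<1$, a counterexample is given in Section 4.1. If $\kappa>1$ and the second part of (3) fails, apply Theorem 5 along a subsequence to a Gaussian linear model with $A=\{1\}$.

Since $\gamma_1<1$, one can cross the critical dimension without knowing it. Appending independent standard normal variables preserves our conditions, so Theorem 3 also gives the next result.

COROLLARY 2. *Assume $B_1$–$B_3$, $B_5$ and $p=o(\sqrt{n\log n})$, where $p$ may be fixed. If $\lceil2z\sqrt n\rceil$ independent standard normal variables are appended to $x$, then any admissible output for the enlarged data satisfies $P(\hat S_i=S_i\text{ for all }i\le K)\to1$.*

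**4. Examples.**

4.1. *A model that is helped by noise.* We use a design from [14]. Let $x_1,x_2,e,\epsilon$ be independent standard normal variables, and let

$$x_3=(2x_1+2x_2+e)/3,\qquad y=\beta^1x_1+\beta^2x_2+c_0\epsilon,$$

where $\beta^1>\beta^2>0$ and $(\beta^1)^2+(\beta^2)^2=1$. Any further variables are independent standard normal. Take a fixed spline space that contains the linear functions. Conditions $B_1$–$B_5$ hold with $A=\{1,2,3\}$, $K=1$ and $\gamma_1^2=1/(1+c_0^2)$, which can take any value in $(0,1)$. Also $M=\gamma_1^2\Sigma\beta_1\beta_1^T\Sigma$.

Work in the first three coordinates, and write $t_1=\beta^1+\beta^2$ and $v=(-3,-3,3)^T$. Then $\Sigma v=-(1,1,1)^T$. The vector $\bar u=v+t_1\beta_1$ satisfies

$$\beta_1^T\Sigma\bar u=0,\qquad \gamma_1^{-2}H\bar u+(1,1,1)^T=t_1\Sigma\beta_1.$$

Since $(1,1,1)^T$ is a subgradient of $g$ at $\bar u$, the solution of (2) is a positive multiple of $\bar u$. Using $H\beta_1=0$, we find

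$$Q_0/Q_1=(18-9t_1^2)/(3-t_1^2).$$

By Theorem 4, below the critical dimension the filter retains $x_3$ if $t_1^2<15/8$ and removes it if $t_1^2>15/8$, with probability tending to 1.

For $(\beta^1,\beta^2)\propto(3,2)$ we have $t_1^2=25/13$, so the filter succeeds although the irrepresentable condition fails. For $(\beta^1,\beta^2)\propto(2,1)$ we have $t_1^2=9/5$. Given the three variables alone, the finely tuned method then selects all three with probability tending to 1. Given $\lceil2z\sqrt n\rceil$ noise variables in addition, it selects exactly $x_1$ and $x_2$ with probability tending to 1.

4.2. *Autoregressive designs.* Let $x$ be Gaussian with $\Sigma_{jk}=0.5^{|j-k|}$, as in Study 3 of [15], and let $y$ depend on $x$ through a fixed number of leading coordinates. Then $B_1$ holds, and so does $B_3$ because $\Sigma^{-1}$ is tridiagonal with bounded entries. With the default $z=2.576$ and $n=120$, formula (1) gives $p^*\approx56\gamma_1$. The dimension $p=24$ used in [15] is therefore of the same order as $p^*$, and is below it whenever $\gamma_1>0.43$.

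**5. Conclusion.** Under tuning by a confidence limit, irrelevant variables act as a second tuning parameter, since each of them uses up part of the allowed loss of correlation. This explains both the decreasing loss in Theorem 1 and the lower end of (3). The upper end comes from the penalty $\log n$ in the filter.

The results are asymptotic, and the range (3) widens only slowly with $n$. Corollary 2 makes no claim of a finite-sample advantage over other sparse methods. We have not treated the full transition at $p/p^*\to1$, a growing number of relevant variables, or non-Gaussian $w$.

## APPENDIX

Throughout, $p=o(n)$ and

$$L=\log n,\qquad\delta=\max(p,\sqrt n)/n,\qquad n'=n-1-|A|.$$

The symbols $O$ and $o$ are meant in probability, uniformly over the outputs and index sets considered. Inequalities between random quantities hold with probability tending to 1, and $c,C$ are positive constants that may change. Norms are Euclidean or operator norms unless marked. A subscript $T$ denotes restriction to $T$, padded with zeros where needed.

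Let $P$ be the projection onto $\mathcal V$, and $P_Z$ the projection onto the column space of a matrix $Z$. Write $U=X_A$ and $X_J=U\hat B+W$, where $W=(I-P_U)X_J$.

Let $\tilde\gamma_k$ and $\tilde\beta_k$, $k\le|A|$, be the CANCOR estimates based on $x_A$ alone. The vectors $f_k=X\tilde\beta_k$ form an orthonormal basis of the span of $U$. The corresponding orthonormal vectors $\tilde a_k\in\mathcal V$ satisfy

$$Pf_k=\tilde\gamma_k\tilde a_k,\qquad P_U\tilde a_k=\tilde\gamma_kf_k,$$

where we set $\tilde a_k=0$ if $\tilde\gamma_k=0$. By $B_2$, $\tilde\gamma_i-\gamma_i$ and $\tilde\beta_i-\beta_i$ are $O(n^{-1/2})$ for $i\le K$. For $D\subseteq J$, put

$$e_i=\tilde a_i-\tilde\gamma_if_i,\qquad \xi=W^Te_1,\qquad F_i(D)=\|P_{W_D}\tilde a_i\|^2/(1-\tilde\gamma_i^2).$$

LEMMA 1. *Assume $B_1$ and $B_2$, and let $i\le K$.*

(i) *Let $P_*$ project onto the sum of $\mathcal V$ and the span of $U$. The norms of $\hat\Sigma-\Sigma$, $W^TW-\Omega$, $\hat B-B$, $P_*W$, $PP_W$ and $X^TPX-M$ are at most $C\sqrt\delta$.*

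(ii) *If $|D|=k\ge1$ and $r\ge k$, then $\Pr\{n'F_i(D)\ge r\}\le(er/k)^{k/2}e^{-r/2}$. In particular, $\|\xi\|_\infty=O(\sqrt{L/n})$.*

(iii) *We have*

$$\ell_i^2-\tilde\gamma_i^2=(1-\gamma_i^2)(p-2\gamma_iz\sqrt n)/n+O(\sqrt p/n+\delta^2). \tag{4}$$

(iv) *$\operatorname{Loss}(\hat\beta_1)=p/n+o(\delta)$. If $p=o(\sqrt n)$, then $\|\hat\beta_1\|_1=\|\beta_1\|_1+o(1)$.*

PROOF. Condition on the observations of $(x_A,y)$. Before standardization, the residual matrix has $n'$ independent $N(0,\Omega)$ rows in orthonormal coordinates of the complement of the span of $(\mathbf 1,U)$. It is independent of the regression coefficients.

For an $r\times m$ standard Gaussian matrix $G$, with probability at least $1-2e^{-h^2}$, all unit vectors $v$ satisfy $|\|Gv\|-\sqrt r|\le C(\sqrt m+h)$ [13, Theorem 4.6.1]. Taking $h=n^{1/4}$ gives the bounds on $W^TW-\Omega$, $\hat B-B$ and $P_*W$ when the columns are scaled by $n^{-1/2}$. The other bounds follow from $X_J=U\hat B+W$ and $B_2$. Standardization multiplies by a diagonal matrix within $C\sqrt\delta$ of $I$, so (i) holds.

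Given also $\hat B$ and $W^TW$, the law of $W$ is invariant under rotations of that $n'$-dimensional complement. Thus $F_i(D)$ has the $\operatorname{Beta}(k/2,(n'-k)/2)$ law. The tail bound in (ii) for this law is Lemma 2.2 of [5], and $\xi_j^2\le F_1(\{j\})$. We also get $F_i(J)=p/n+O(\sqrt p/n)$.

The number $\hat\gamma_i^2$ is the $i$th eigenvalue of $PP_UP+PP_WP$, whose second term has norm $O(\delta)$. Perturbation of a separated eigenvalue gives

$$\hat\gamma_i^2=\tilde\gamma_i^2+(1-\tilde\gamma_i^2)F_i(J)+O(\delta^2),$$

with eigenvector $\hat a_i=\tilde a_i+O(\delta)$. Taylor expansion gives $\ell_i^2=\hat\gamma_i^2-2\hat\gamma_i(1-\hat\gamma_i^2)z/\sqrt n+O(1/n)$, and (4) follows.

Finally, let $v=\hat\beta_{1,J}$. From $\hat\gamma_1X\hat\beta_1=P_X\hat a_1$ we obtain $\hat\gamma_1Wv=P_W\tilde a_1+O(\delta^{3/2})$ and $\hat\beta_{1,A}+Bv=\beta_{1,A}+O(\delta)$. Hence

$$\hat\beta_1^TH\hat\beta_1=\gamma_1^2v^T\Omega v+O(\delta^2)=(1-\gamma_1^2)p/n+o(\delta).$$

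If $p=o(\sqrt n)$, then $\|v\|_1\le\sqrt p\|v\|=o(1)$. This proves (iv). $\square$

We next record the first-order conditions. Write $(a_i,b_i)=(\hat a_i^c,\hat\beta_i^c)$ and $\rho_i=a_i^TXb_i$. Stationarity in $a$ gives

$$PXb_i=\rho_ia_i+\sum_{l<i}(a_l^TXb_i)a_l. \tag{5}$$

Thus any $a\in\mathcal V$ orthogonal to $a_1,\ldots,a_{i-1}$ is orthogonal to $Xb_1,\ldots,Xb_{i-1}$, and so is $P_Xa$. By the Courant–Fischer theorem, the maximum in Problem $i$ is at least $\hat\gamma_i$ for large $t$. Admissible outputs therefore exist.

The Fritz John rule [4, Theorem 6.1.1], which needs no constraint qualification, provides a subgradient $\zeta$ of the $L_1$-norm at $b_i$ and multipliers $\mu_0,\mu\ge0$ and $\nu_l$, not all zero, such that

$$\mu_0X^Ta_i=\mu\zeta+\sum_{l\le i}\nu_l\hat\Sigma b_l.$$

Multiplying by each $b_l$ determines the $\nu_l$. We obtain $(\mu_0,\mu)\ne(0,0)$ and

$$\mu_0X^T(a_i-\rho_iXb_i)=\mu(\zeta-\hat\Sigma h),\qquad h=\sum_{l\le i}(\zeta^Tb_l)b_l. \tag{6}$$

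PROOF OF THEOREM 1. Drop the subscripts $1$ and $n$. We have $H\beta=0$ and

$$H\succeq(\gamma_1^2-\gamma_2^2)(\Sigma-\Sigma\beta\beta^T\Sigma). \tag{7}$$

By $B_4$, a fixed feasible vector supported on $S$ has $g<0$. Hence any solution $u$ of (2) has $g(u)\le-c$, $u^THu=1$ and $\|u\|_1\le C$. By homogeneity, $g(v)\ge g(u)(v^THv)^{1/2}$ whenever $\beta^T\Sigma v=0$. Applying this to $(v+u)/2$ and using convexity, we get, for every feasible $v$,

$$\tfrac12\{g(v)+g(u)\}\ge g(u)\{1-\tfrac14(v-u)^TH(v-u)\}^{1/2}. \tag{8}$$

So $u$ is unique, and $g(v)\le g(u)+o(1)$ implies $\|v-u\|=o(1)$.

Let $\hat H=\tilde\gamma^2\hat\Sigma-X^TPX=H+o(1)$. The vector $\hat H\tilde\beta=-\tilde\gamma X^Te_1$ is zero on $A$ and equals $-\tilde\gamma\xi$ on $J$. Hence, for every $b$,

$$\tilde\gamma^2\|Xb\|^2-\|PXb\|^2=b^T\hat Hb=(b-\tilde\beta)^T\hat H(b-\tilde\beta)-2\tilde\gamma\xi^Tb_J. \tag{9}$$

Since $n^{3/8}\varepsilon\to\infty$, Lemma 1 gives $\tilde\gamma^2-\ell^2=\varepsilon^2\{1+o(1)\}$ and $\|\xi\|_\infty=o(\varepsilon)$.

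Now let $b=\hat\beta^c$ and $\Delta=b-\tilde\beta$. The left side of (9) is at most $\varepsilon^2\{1+o(1)\}$, so (7) gives $\|\Delta\|=o(1)$. The normalization implies $\tilde\beta^T\hat\Sigma\Delta=-\|X\Delta\|^2/2$, and then (7) gives $\Delta^T\hat H\Delta\ge c\|\Delta\|^2$.

The correlation of $\tilde\beta$ exceeds $\ell$, so $\|b\|_1\le\hat t+\Delta t\le\|\tilde\beta\|_1+o(\varepsilon)$. It follows that $\|b_J\|_1\le C\|\Delta\|+o(\varepsilon)$. Substitution in (9) yields $\|\Delta\|_1=O(\varepsilon)$. Therefore $\hat u=(b-\beta)/\varepsilon$ satisfies

$$\|\hat u\|_1=O(1),\quad\beta^T\Sigma\hat u=o(1),\quad\hat u^TH\hat u\le1+o(1),\quad\|b\|_1=\|\beta\|_1+\varepsilon g(\hat u).$$

For fixed $\theta\in(0,1)$, let $b'=\beta+\theta\varepsilon u$. Then $\|Xb'\|=1+o(\varepsilon)$. By (9), its squared correlation is $\tilde\gamma^2-\theta^2\varepsilon^2\{1+o(1)\}>\ell^2$. Thus $\hat t\le\|\beta\|_1+\theta\varepsilon g(u)+o(\varepsilon)$. As $\theta$ is arbitrary, $g(\hat u)\le g(u)+o(1)$.

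Subtracting $(\beta^T\Sigma\hat u)\beta$ and rescaling makes $\hat u$ feasible in (2), and changes it by $o(1)$ in the $L_1$-norm. By (8), $\|\hat u-u\|=o(1)$. The statement about the loss follows from $b^THb=\varepsilon^2\hat u^TH\hat u$. $\square$

LEMMA 2. *Under the conditions of Theorem 2(i), let $v_i=b_{i,J}$. Then $v_i$ has at least $cp$ nonzero entries, $c\delta\le\|v_i\|^2=O(\delta)$, and*

$$\|a_i-\tilde a_i\|+\|P_UXb_i-f_i\|+\|b_{i,A}-\beta_{i,A}\|=O(\delta).$$

PROOF. Here $\delta$ is of the same order as $p/n$, and (4) gives $\rho_i\ge\ell_i\ge\tilde\gamma_i+c\delta$. We use induction on $i$, and drop the subscript from $a,b,v,\rho$. Write

$$Xb=\sum_k\theta_kf_k+Wv,\qquad\phi_k=a^T\tilde a_k,\qquad\omega=\|Wv\|.$$

Then $\sum\theta_k^2+\omega^2=1$, $\sum\phi_k^2\le1$ and $\rho=\sum\tilde\gamma_k\phi_k\theta_k+a^TWv$.

*Step 1: a preliminary rate.* For $l<i$, the orthogonality constraints and the induction hypothesis give $\phi_l=O(\delta)$ and $\theta_l=O(\delta+\sqrt\delta\,\omega)$. For $k\ge i$, use $2\phi_k\theta_k\le\phi_k^2+\theta_k^2$ and the gap $\gamma_i>\gamma_{i+1}$. We obtain

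$$c\delta\le\rho-\tilde\gamma_i\le a^TWv-\tfrac12\tilde\gamma_i\omega^2-c\Big(1-\phi_i^2+\sum_{k>i}\theta_k^2\Big)+O(\delta^{3/2}). \tag{10}$$

Since $|a^TWv|\le C\sqrt\delta\,\omega$, it follows that $c\delta\le\omega^2\le C\delta$ and $\rho=\tilde\gamma_i+O(\delta)$. With the appropriate sign of $(a,b)$, it also follows that $\|a-\tilde a_i\|+\|Xb-f_i\|=O(\sqrt\delta)$.

*Step 2: the solution is dense.* Let $D$ be the support of $v$. By Step 1 and Lemma 1(i),

$$a^TWv=\tilde a_i^TWv+O(\delta^{3/2})\le\omega F_i(D)^{1/2}+O(\delta^{3/2}).$$

So (10) forces $n'F_i(D)\ge c_1p$ for a constant $c_1>0$. By Lemma 1(ii), the probability that some set of size $k=\lfloor c_2p\rfloor$ has this property is at most

$$(ep/k)^k(ec_1p/k)^{k/2}e^{-c_1p/2}.$$

This tends to zero for small $c_2>0$. Since $F_i$ is increasing in the set, $|D|\ge c_2p$.

*Step 3: the multiplier is small.* By Step 2, $\|\zeta\|\ge c\sqrt p$ in (6). On the other hand,

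$$\|h\|\le C\sum_{l\le i}\|b_l\|_1=O(1+\sqrt{p\delta})=O(\sqrt n\,\delta)=o(\sqrt p).$$

Hence $\|\zeta-\hat\Sigma h\|\ge c\sqrt p$. In particular $\mu_0\ne0$, and we take $\mu_0=1$. Since $P_Xa=\tilde\gamma_if_i+O(\sqrt\delta)$,

$$\mu\le Cp^{-1/2}\|P_Xa-\rho Xb\|=O(n^{-1/2}). \tag{11}$$

Equation (6) now becomes

$$X^T(a-\rho Xb)=\mu\zeta+O(\delta). \tag{12}$$

*Step 4: the final rate.* The rows of (12) in $A$ give $\tilde\gamma_k\phi_k=\rho\theta_k+O(\delta)$ for all $k$. We have $PWv=O(\delta)$, and $a_l^TXb=\tilde\gamma_l\theta_l+O(\delta)=O(\delta)$ for $l<i$. So (5) gives

$$\rho a=\sum_k\tilde\gamma_k\theta_k\tilde a_k+O(\delta).$$

Combining the two relations, $(\tilde\gamma_k^2-\rho^2)\theta_k=O(\delta)$. Thus $\theta_k=O(\delta)$ for $k\ne i$ and $\theta_i=1+O(\delta)$. This proves the bounds for $a$ and $P_UXb$.

By (12), $\rho b=\hat\Sigma^{-1}X^T\tilde a_i-\mu\hat\Sigma^{-1}\zeta+O(\delta)$. Condition $B_3$, the bound $\|\zeta\|_\infty\le1$ and Lemma 1(i) give

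$$\mu\|(\hat\Sigma^{-1}\zeta)_A\|=O\{n^{-1/2}(1+\sqrt{p\delta})\}=O(\delta).$$

Also $(\hat\Sigma^{-1}X^T\tilde a_i)_A=\tilde\gamma_i\tilde\beta_{i,A}-\hat B\psi$, where $\psi=(W^TW)^{-1}W^Te_i$. By the rotation invariance used in Lemma 1, the conditional expectation of $\psi\psi^T$ is $\|e_i\|^2(W^TW)^{-1}/n'$. Since $\hat B$ is bounded and has a fixed number of rows, $\hat B\psi=O(n^{-1/2})$. The bound for $b_A$ follows. $\square$

Let $\eta_\mu(r)=\operatorname{sign}(r)(|r|-\mu)_+$, applied coordinatewise.

LEMMA 3. *In Lemma 2, let $i=1$, $B=0$, $\Omega=I$ and $p\le n^{3/5}$. There are independent standard normal variables $Z_j$, $j\in J$, such that, with $\xi_j^\circ=\|e_1\|Z_j/\sqrt n$ and $\delta'=\delta^{3/2}\sqrt L$,*

$$\|\xi-\xi^\circ\|=O(\delta'),\qquad\rho'v=\eta_\mu(\xi^\circ+r),\qquad\|r\|_\infty=O(\delta'),\qquad\|r\|=O(\delta).$$

*Here $\rho'=\rho-\mu\|b\|_1=\tilde\gamma_1+O(\delta)$.*

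PROOF. Let $W^\circ$ be the version of $W$ with columns scaled by $n^{-1/2}$ in place of standardization. Then $\|W-W^\circ\|=O(\sqrt{L/n})$. Put $\xi^\circ=W^{\circ T}e_1$ and $R=W^{\circ T}W^\circ-I$. The vector $\xi^\circ$ has the stated law, and $\|\xi-\xi^\circ\|=O(\sqrt{L/n}\,\|\xi^\circ\|)=O(\delta')$.

Equation (6) reads $X^T(a-\rho'Xb)=\mu\zeta$. Subtract $\hat B^T$ times its rows in $A$ from its rows in $J$. Using $\|\hat B\|=O(\sqrt\delta)$ and $W^Ta=\xi+O(\delta^{3/2})$, we get

$$\rho'v+\mu\zeta_J=\xi^\circ+r,\qquad r=-R\rho'v+O(\delta').$$

Hence $\rho'v=\eta_\mu(\xi^\circ+r)$ and $\|r\|=O(\delta)$. Since $\eta_\mu$ is a contraction, $r=-R\eta_\mu(\xi^\circ)+O(\delta')$.

It remains to bound $\|R\eta_\mu(\xi^\circ)\|_\infty$ uniformly in $\mu\ge0$. By piecewise linearity, it suffices to consider $\mu=0$ and $\mu=|\xi_j^\circ|$. This gives at most $p$ vectors $q=\eta_\mu(\xi^\circ)$, each determined by $\xi^\circ$ and of norm $O(\sqrt\delta)$. Write

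$$R=\xi^\circ\xi^{\circ T}/\|e_1\|^2+(W'^TW'-I),\qquad W'=(I-P_{e_1})W^\circ.$$

The first term contributes $O(\delta\sqrt{L/n})$ to each coordinate of $Rq$. Given the observations of $(x_A,y)$, the matrix $W'$ is independent of $\xi^\circ$. Up to $O(\|q\|/n)$, each coordinate of $(W'^TW'-I)q$ is therefore an average of independent centered subexponential variables of scale $O(\|q\|)$. Bernstein's inequality and a union bound over at most $p^2$ choices give $O(\sqrt{\delta L/n})$. Both contributions are $O(\delta')$. $\square$

PROOF OF THEOREM 2. Part (i) is contained in Lemma 2.

For (ii), we first show that $\rho=\ell_1$. Since $b$ has at least two nonzero entries, there is a short segment through $b$ on which the $L_1$-norm is constant. The function $\|Xb\|^2$ is strictly convex on this segment, so it increases in at least one direction. If $\rho>\ell_1$, a small move in that direction followed by rescaling would contradict the minimality of $\hat t$.

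By Lemma 2, $\phi_1=1+O(\delta^2)$, $\theta_1=1-\omega^2/2+O(\delta^2)$, and the other $\phi_k,\theta_k$ are $O(\delta)$. With Lemma 3, this gives

$$\rho^2-\tilde\gamma_1^2=2\tilde\gamma_1\xi^Tv-\tilde\gamma_1^2\|v\|^2+o(\delta)=\sum_j(\xi_j^{\circ2}-\mu^2)_++o(\delta).$$

Put $\hat\tau=\sqrt n\,\mu/\|e_1\|$. Comparison with (4) yields $p^{-1}\sum_j(Z_j^2-\hat\tau^2)_+\to1-1/\kappa$. By the law of large numbers and monotonicity, $\hat\tau\to\tau$. The proportion of nonzero coefficients follows from Lemma 3, because $\sqrt n\,\delta'\to0$. The loss follows from $b^THb=\gamma_1^2\|v\|^2+O(\delta^2)$. $\square$

In the remaining proofs, let $S=S_i$ and $s=|S|$. In each case we have $b=\beta_i+o(1)$, $P_Ua=\gamma_if_i+o(1)$ and $r_s^2=\gamma_i^2+o(1)$. Hence $T_s=S$. For $d<s$, the vector $f_i$ stays away from the span of $X_{T_d}$, so $r_d^2\le\gamma_i^2-c$ and $d$ is not selected. For $d=s+k$ with $k\ge1$,

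$$BIC(d)-BIC(s)=kL+n\log(1-\Gamma_d/n),\qquad\Gamma_d=n\,\frac{r_d^2-r_s^2}{1-r_s^2}. \tag{13}$$

This is negative if $\Gamma_d>kL$. It is positive if $\Gamma_d\le k(L-c)$ and $pL^2/n\to0$.

PROOF OF THEOREM 3. Fix $i$ and write $F=F_i$. Condition (3) gives $n\delta^2=o(L)$. We show that $\Gamma_{s+k}\le k(L-1)$ for all $k\ge1$.

*Step 1: the true set.* Let $G=\hat\Sigma(b_1,\ldots,b_{i-1})$. For $T\supseteq S$ contained in the support of $b$, the projected vector is

$$b[T]=b_T-G_T(G_T^TG_T)^{-1}G_T^Tb_T,$$

with $b[T]=b_T$ if $i=1$. The inverse is bounded by $B_5$. Lemma 2 gives $X_Sb_S=f_i+O(\delta)$ and $G_S=X_S^T(f_1,\ldots,f_{i-1})+O(\delta)$. Hence $G_S^Tb_S=O(\delta)$, and $f=Xb[S]$ equals $f_i+O(\delta)$. Therefore

$$\|P_Ua\|^2-r_s^2=\|P_Ua-P_fa\|^2=O(\delta^2),\qquad r_s^2=\tilde\gamma_i^2+O(\delta).$$

Write $T_d=S\cup E$ with $|E|=k$, and let $D=E\cap J$. We have $r_d^2\le\|P_Ua\|^2+\|P_{W_D}a\|^2$ and $\|P_W(a-\tilde a_i)\|=O(\delta^{3/2})$. Thus

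$$\Gamma_d\le\{1+O(\delta)\}\big[\{nF(D)\}^{1/2}+O(\sqrt n\,\delta^{3/2})\big]^2+o(L). \tag{14}$$

*Step 2: bounds over all sets.* Call $D\subseteq J$ *regular* if $|D|\le L$ and $|\Sigma_{jj'}|\le L^{-5}$ for all $j\in D$ and all $j'\in A\cup D$ with $j'\ne j$. We claim that

$$
\begin{aligned}
nF(D)&\le|D|(L-2)+L/2&&\text{for all }D,\\
nF(D)&\le|D|(L-2)-L/2&&\text{for all irregular }D,\\
nF(\{j\})&\le L-2&&\text{for all }j\in J.
\end{aligned}\tag{15}
$$

Let $\vartheta=7\sqrt{L/n}$, so that $p\vartheta=o(L)$ and $e^{p\vartheta}=n^{o(1)}$. By Lemma 1(ii), a given set violates the first bound with probability at most $Cn^{-1/4}\vartheta^{|D|}$. It violates the second with probability at most $Cn^{1/4}\vartheta^{|D|}$. Since $\sum_D\vartheta^{|D|}\le e^{p\vartheta}$, the first bound follows.

Each row of $\Sigma$ has $O(L^{10})$ entries exceeding $L^{-5}$ in absolute value. An irregular set therefore contains one of $O(L^{10})$ specified indices, or contains one of $O(pL^{10})$ specified pairs, or has more than $L$ elements. Consequently,

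$$\sum_{D\text{ irregular}}\vartheta^{|D|}\le CL^{10}(\vartheta+p\vartheta^2)e^{p\vartheta}+e^{-L}e^{ep\vartheta}\le n^{-1/2+o(1)},$$

which proves the second bound.

For the third, $F(\{j\})$ has the law of $Z^2/(Z^2+\chi^2_{n'-1})$. The probability of a violation is at most $\Pr(Z^2>L-3)+e^{-c\sqrt n}\le C/\sqrt{nL}$. A union bound and (3) complete the proof of (15).

If $E\ne D$, or if $D$ is irregular, then (15) gives $nF(D)\le k(L-2)-L/2+2$. By (14), $\Gamma_d\le k(L-1)$.

*Step 3: regular sets.* Suppose that $E=D$ is regular. By Lemmas 1 and 2, the norms of $\hat\Sigma_{DD}-I$, $P_*X_D$ and $G_D$ are $O(L^{-4})$. The set $D$ lies in the support of $v$ and contains its largest entry, so

$$\|b_D\|\ge\|v\|/\sqrt p\ge cn^{-1/2}\ge c\delta/\sqrt L.$$

The formula for $b[T]$ gives $b[T_d]-b[S]-b_D=O\{L^{-4}(\|b_D\|+\delta)\}$. Hence $q=Xb[T_d]-f$ satisfies

$$q=X_Db_D+q',\qquad\|q'\|=O(L^{-3}\|b_D\|),\qquad\|q-P_fq\|\ge\{1-O(L^{-3})\}\|b_D\|,$$

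where $q'$ is in the span of $X_{T_d}$.

Let $\bar e=a-P_fa$. The vector $\bar e-e_i$ is in the range of $P_*$ and has norm $O(\delta)$. It follows that $X_D^T\bar e=W_D^Te_i+O(L^{-4}\delta)$. By the third bound in (15),

$$\|W_D^Te_i\|^2\le(1-\tilde\gamma_i^2)k(L-2)/n,\qquad\|P_{X_{T_d}}\bar e\|=O(\sqrt{kL/n}).$$

The squared correlation of $a$ with $f+q$ is at most the squared length of its projection onto the span of $f$ and $q$. Thus

$$r_d^2-r_s^2\le(\bar e^Tq)^2/\|q-P_fq\|^2. \tag{16}$$

The preceding bounds give $\Gamma_d\le\{1+O(L^{-3})\}k(L-2)\le k(L-1)$. By (13), $\hat S_i=S_i$. $\square$

PROOF OF THEOREM 4. We use the notation from the proof of Theorem 1.

(i) Since $B=0$, we have $\zeta_J^\circ=0$. Thus $\zeta^\circ$ is a subgradient of $g$ at $u^\circ$, and $u^\circ$ minimizes $\frac12v^THv+g(v)$ over the whole hyperplane $\beta^T\Sigma v=0$. By $B_4$,

$$(Hu^\circ)_S=\|\beta\|_1(\Sigma\beta)_S-\sigma\ne0.$$

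By homogeneity, $u=c_1u^\circ$ for a constant $c_1>0$. By (5) and Theorem 1, in the maximum norm,

$$\rho X^T(a-\rho Xb)=-\hat Hb+(\tilde\gamma^2-\rho^2)\hat\Sigma b=-c_1\varepsilon\{Hu^\circ+o(1)\}.$$

Put $\mu_1=c_1\varepsilon\mu_0/\rho$, and scale the multipliers so that $\mu+\mu_1=1$. Then (6) becomes

$$\mu(\zeta-\|\beta\|_1\Sigma\beta)=-\mu_1Hu^\circ+o(1).$$

Since $\zeta_S=\sigma$, the rows in $S$ give $\mu-\mu_1=o(1)$. Hence $\|\zeta-\zeta^\circ\|_\infty=o(1)$. So $|\zeta_j|<1$, and therefore $b_j=0$, for every $j\notin S$. Then $r_d=r_s$ for $d\ge s$, and $S$ is selected.

(ii) For $T\supseteq S$ we have $b_T=\beta+\varepsilon\hat u_T$. Since $(P-aa^T)Xb=0$,

$$(a^TXb_T)^2=\|PXb_T\|^2-\|(P-aa^T)X(b-b_T)\|^2.$$

Also $X^T(P-aa^T)X=M_2+o(1)$, where $M_2=M-\gamma^2\Sigma\beta\beta^T\Sigma$. By (9), uniformly over $T=T_d$ with $d\ge s$,

$$r_d^2=\tilde\gamma^2-\varepsilon^2\{u_T^THu_T+(u-u_T)^TM_2(u-u_T)+o(1)\}.$$

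Theorem 1 shows that the $k$ nonzero entries of $u$ outside $S$ enter first, in order of size. Thus the expression in braces is $Q_{\min(d-s,k)}+o(1)$. Since $n\varepsilon^2/L\to\infty$, both assertions follow from (13). $\square$

PROOF OF THEOREM 5. Condition $B_3$ holds automatically, and $\sqrt n\,\delta'\le n^{-1/10}\sqrt L$. Let $Z_*=\max_j|Z_j|=O(\sqrt L)$, $f=X_Sb_S$ and $\bar e=a-P_fa$. The norms of $\hat\Sigma_{JJ}-I$ and $P_*X_J$ are $O(\sqrt\delta)$, so $X_J^T\bar e=\xi^\circ+O(\delta')$. Applying (16) with $q=X_Db_D$ and $D=T_d\setminus S$ gives

$$\Gamma_{s+k}\le k\{Z_*^2+o(1)\}\qquad\text{for all }k\ge1. \tag{17}$$

For a matching lower bound, suppose that $\lambda>0$. We have

$$\|P_Xa-\rho Xb\|^2=\|P_Xa\|^2-\rho^2\le\hat\gamma_1^2-\ell_1^2=O(n^{-1/2}).$$

Since $p/\sqrt n\to\infty$, (11) gives $\mu=o(n^{-1/2})$.

Let $j$ index the largest entry of $v$ in absolute value. By Lemma 3 and the monotonicity of soft thresholding, $Z_j^2=Z_*^2+o(1)$ and $\tilde\gamma_1b_j=\xi_j^\circ+o(n^{-1/2})$. Put $q=X_jb_j$ and $f'=f+P_fq$, so that $\|f'\|=1+O(\delta)$. Then

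$$r_{s+1}^2=\frac{(r_s\|f'\|+\bar e^Tq)^2}{\|f'\|^2+\|q-P_fq\|^2}=r_s^2+2\tilde\gamma_1\xi_j^\circ b_j-\tilde\gamma_1^2b_j^2+o(1/n).$$

Hence $\Gamma_{s+1}=Z_*^2+o(1)$.

Fix $c>0$. By (13) and (17), apart from events of vanishing probability, selection is correct when $Z_*^2<L-c$. If $\lambda>0$, it is incorrect when $Z_*^2>L+c$. The normal tail formula gives

$$\Pr(Z_*^2\le L\pm c)\to\exp\big(-\lambda\sqrt{2/\pi}\,e^{\mp c/2}\big).$$

Letting $c\to0$ completes the proof. $\square$

## REFERENCES

[1] BERK, A., PLAN, Y. and YILMAZ, Ö. (2018). Sensitivity of $\ell_1$ minimization to parameter choice. arXiv:1810.11968.

[2] CHEN, J. and CHEN, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* **95** 759–771.

[3] CHEN, X., ZOU, C. and COOK, R. D. (2010). Coordinate-independent sparse sufficient dimension reduction and variable selection. *Ann. Statist.* **38** 3696–3723.

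[4] CLARKE, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley, New York.

[5] DASGUPTA, S. and GUPTA, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms* **22** 60–65.

[6] DESCLOUX, P. and SARDY, S. (2018). Model selection with Lasso-Zero: Adding straw to the haystack to better find needles. arXiv:1805.05133.

[7] FUNG, W. K., HE, X., LIU, L. and SHI, P. (2002). Dimension reduction based on canonical correlation. *Statist. Sinica* **12** 1093–1113.

[8] KNIGHT, K. and FU, W. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.* **28** 1356–1378.

[9] LI, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86** 316–327.

[10] LIN, Q., ZHAO, Z. and LIU, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *Ann. Statist.* **46** 580–610.

[11] MEINSHAUSEN, N. and YU, B. (2009). Lasso-type recovery of sparse representations for high-dimensional data. *Ann. Statist.* **37** 246–270.

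[12] TAN, K. M., WANG, Z., ZHANG, T., LIU, H. and COOK, R. D. (2018). A convex formulation for high-dimensional sparse sliced inverse regression. *Biometrika* **105** 769–782.

[13] VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.

[14] ZHAO, P. and YU, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* **7** 2541–2563.

[15] ZHOU, J. and HE, X. (2008). Dimension reduction based on constrained canonical correlation and variable filtering. *Ann. Statist.* **36** 1649–1668.

[16] ZOU, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101** 1418–1429.
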